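# The Cost of Discovering a Region of a Database through Euclidean Similarity Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A client of a similarity-search interface often wants the records in one region rather than the whole database. We determine the query cost of this task, up to lower-order terms in the exponent, when the region is a Euclidean ball in high dimension. We assume that answers are exact, that any vector may be queried, and that the client knows a bound N on the number of records and a lower bound δ on their separation, relative to the radius of the ball. The cost is governed by an explicit number Q, computed from the number of records in each dilation of the ball. For every ε ∈ (0,1), one randomized algorithm, which is not told these counts, retrieves the region with Q^{1+ε} ln^{O(1/ε)}(N/δ) nearest-neighbor queries in any dimension d. It needs d+1 times as many if only similarity scores are returned. Conversely, Q^{1−ε}/ln^{O(1/ε)}N queries are necessary in the worst case over databases obeying the given counts, provided that d ≥ 4 ln²N, δ ≤ 1/(3 ln N), and the region may hold more records than one reply. For example, if only N^{o(1)} records lie within c times the radius and each reply holds one record, the optimal exponent of N is 1/c².

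## 1 Introduction

Many collections of feature vectors can be reached only through similarity search. A scientist who studies a small part of such a collection would like to copy that part at a cost related to its size. An owner who rations queries would like to know what a given ration can expose. Both need to know the number of queries required to discover a region.

Following Tosun and Ferhatosmanoglu [15] and Altiparmak et al. [3], we consider two interfaces:

- **Reply Model.** A query z is answered with the m records nearest to z.
- **Score Model.** A query z is answered only with the distance from z to the nearest record.

Altiparmak et al. [3] posed the discovery of a region of interest in the Score Model. They solved it with a grid whose mesh is proportional to the separation of the records, so the number of probes is exponential in the dimension d. Related methods for spatial data appear in [5, 16].

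Later theoretical work treats the recovery of the whole database. Har-Peled et al. [13] obtained a bound linear in N for fixed d. Prabhu and Woodruff [14] used O(N^{⌊d/2⌋}) replies for records on a sphere. Black and So [7] proved a bound of 2N times the kissing number, which is N·2^{Θ(d)} in Euclidean space. They also showed it to be optimal when queries are confined to a worst-case domain. On the Boolean cube, Black, Roy and Soriano [6] reached (Nd)^{O(log d)} queries by refining a net.

None of these bounds is sublinear in N in high dimension, and they do not localize there. Probes that stay inside a ball need Ω((4/3)^{d/2}) trials to find even a second record in it [7]. Probes that leave the ball may be answered by distant records, which the client cannot afford to learn.

We quantify this interference. For c ≥ 1 write

$$c_+=\tfrac12(c+1/c),\qquad c_-=\tfrac12(c-1/c).$$

Let the ball hold at most k records, and let its dilation by c hold at most n(c). For m = 1, define Q by

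$$\sqrt{\ln Q}=\sup_{c}\Big(c_+\sqrt{\ln n(c)}-c_-\sqrt{\ln (n(c)/k)}\Big),$$

where c ranges over the dilations with $n(c)>k^{c_+^2}$. If there are none, set Q = k. Under the assumptions stated in the abstract, the contributions are:

- An algorithm that discovers the ball with Q^{1+ε} ln^{O(1/ε)}(N/δ) replies in every dimension, without knowing k or n(·) (Theorem 1). The Score Model costs a further factor d+1 (Theorem 2).
- A lower bound with the same exponent, for every function n(·) with k > m, when d ≥ 4 ln²N and δ ≤ 1/(3 ln N). It holds against all adaptive randomized clients (Theorem 3).
- The resulting exponents, and the condition under which a region costs about as much as its own size (Section 3).

The closest bounds in form come from indexing, where the algorithm sees and preprocesses all the data. Range reporting [1] and density-constrained search [8] have costs that depend on the distribution of distances. In the two-scale case our exponent lies on the time–space curve of data-independent filters [4, 9]. Here the client has no access to the index, and the lower bound is not restricted to a class of algorithms.

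Our algorithm borrows population splitting from Aldous and Vazirani [2] and the Gaussian observation process from stochastic localization [10, 11]. Gradual cooling was used to reach all components of a Gaussian mixture in [12]. The lower bound plants a random record behind known ones, as in [7].

## 2 Methods

After translating and scaling, the region is the closed unit ball B of ℝ^d. The database D satisfies m ≤ |D| ≤ N, and distinct records are at distance at least δ ∈ (0,1]. The client knows N and δ and must output D ∩ B. Arithmetic is exact, and the interface breaks ties lexicographically. Throughout, N exceeds a sufficiently large absolute constant, and C denotes an absolute constant.

**Definition 1.** A *profile* is a nondecreasing function n: [1,∞) → {m,…,N}. The database *obeys* n if |D ∩ cB| ≤ n(c) for all c ≥ 1. Put k = n(1) and

$$\gamma=\sqrt{2\ln(k/m)},\qquad \alpha_c=\sqrt{2\ln(n(c)/m)},\qquad \beta_c=\sqrt{2\ln(n(c)/k)}.$$

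Define

$$q_c=\begin{cases}c_+\alpha_c-c_-\beta_c&\text{if }\alpha_c>c_+\gamma,\\ \gamma&\text{otherwise,}\end{cases}\qquad q=\sup_{c\ge1}q_c,\qquad Q=e^{q^2/2}.$$

For m = 1 this is the number Q of the introduction. Every database obeys its own profile n(c) = max{m, |D ∩ cB|}.

The first part of the next lemma is used in the algorithm, and the second in the lower bound.

**Lemma 1.** Let c ≥ 1.

(i) We have γ ≤ q_c ≤ α_c. With $q'=\sqrt{q^2-\gamma^2}$, we also have β_c ≤ c₋q + c₊q′.

(ii) If α_c > c₊γ, then c > 1 and there is a ∈ [0,1) such that

$$q_c=\theta a\gamma+(1-\theta)c\,\alpha_c,\qquad\text{where }\theta=\frac{c^2-1}{c^2-a^2}.$$

*Proof.* Drop the subscripts of α and β, and note that α² − β² = γ² and c₊² − c₋² = 1. For any 0 ≤ a < 1 < c, the number θ lies in (0,1) and satisfies

$$\theta a^2+(1-\theta)c^2=1,\qquad\text{hence}\qquad \theta a+(1-\theta)c\le1. \tag{1}$$

If α ≤ c₊γ, then β ≤ c₋γ, and (i) follows.

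Suppose α > c₊γ. Then c > 1, because α₁ = γ. Also β > c₋γ, so a = cγ/(α+β) is less than 1. If γ = 0, both sides of (ii) equal α/c. If γ > 0, then α+β = cγ/a and α−β = aγ/c. Therefore

$$c\alpha=\frac{\gamma(c^2+a^2)}{2a},\qquad q_c=\frac{\gamma(1+a^2)}{2a},$$

and (ii) follows from (1). Together, (ii) and (1) give q_c ≤ α.

Finally, put q′_c = c₊β − c₋α. Then q_c² − q′_c² = γ² and β = c₋q_c + c₊q′_c. Since q_c ≥ 0, these identities give the rest of (i). ∎

### 2.1 A Branching Probe Algorithm

Suppose the client could observe g = tx + b(t), where x is a record and b is a standard Brownian motion. For large t, a probe near g/t would return x. The client has no such observation. Instead it grows a population of random paths, large enough that one of them resembles this process.

The required population is measured by a likelihood ratio. A reply bounds this ratio simultaneously for all records that it omits, so the client can thin the population after every query. A parameter ω pulls the probes toward the center, which reduces the influence of distant records.

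Set

$$H=3\sqrt{\ln(N/\delta)},\qquad \eta=\frac1{64H^4},\qquad t_j=(1+\eta)^j,\qquad \tau_j=\sqrt{t_j}.$$

Let T be the least integer with τ_T > 4H/δ. Put M = 8(T+1) and $L=\sqrt{2\ln M}$. Then T = O(H⁶) and $L=O(\sqrt{\ln\ln(N/\delta)})$. Since N is large,

$$L+1\le H/2,\qquad (N+1)(T+1)e^{-H^2/2}\le 1/4. \tag{2}$$

**Algorithm 1.** The Branching Probe Algorithm, with parameter ω ∈ [0,H]

```
 1: repeat a Poisson(2M e^L) number of times
 2:     draw g ~ Normal(0, I);  Visit(0, g, 1, e^L)

    procedure Visit(j, g, F, W_old)
 3:     u = τ_j + ω;  ξ = g/τ_j
 4:     query z = ξ/u; save the returned records that lie in B
 5:     y = nearest record of the reply;  y' = farthest record of the reply
 6:     h = u<ξ,y'> − u²|y'|²/2
 7:     Λ = min{ exp(t_j/2 + Lτ_j), exp(h + ω²/2 + Lω) }
 8:     W = min{ 2 W_old, FΛ }
 9:     keep this probe with probability W/(2 W_old)
10:     if it is kept and j < T then
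11:         repeat a Poisson(2) number of times
12:             draw v ~ Normal(η t_j y, η t_j I)
13:             Visit(j+1, g+v, F·exp(−<v,y> + η t_j|y|²/2), W)
```

A probe at level j has a path (g₀,…,g_j). We write ξ_j, u_j, y_j, h_j, Λ_j, F_j, W_j for the values along this path. Define

$$s_j(y)=u_j\langle\xi_j,y\rangle-\tfrac12u_j^2|y|^2=\tfrac12u_j^2\big(|z|^2-|z-y|^2\big).$$

The reply consists of m records with the largest values of s_j, and h_j is the m-th largest value.

We use the following laws on paths.

- Under π, g₀ is standard Gaussian and each increment is drawn as in line 12, with no branching or discarding.
- Under ν_x, g_j = t_j x + b_j, where b_j = b(t_j). In particular, ξ_j is standard Gaussian under ν₀.

Comparing Gaussian densities gives, for paths up to level j,

$$\frac{d\nu_0}{d\pi}=F_j,\qquad \frac{d\nu_x}{d\nu_0}=e^{\ell_j},\qquad\text{where }\ell_j=\langle g_j,x\rangle-\tfrac12t_j|x|^2. \tag{3}$$

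By Poisson thinning, the kept probes of level 0 form a Poisson process of intensity MW₀ dπ. The kept children of a kept probe of level j form a Poisson process whose intensity is W_{j+1}/W_j times the transition law of π. By induction, every nonnegative function f of the path satisfies

$$\mathbb E\sum_{\text{kept probes of level }j}f=M\,\mathbb E_\pi[W_jf]. \tag{4}$$

### 2.2 Discovery of Each Record in the Region

The choice of ω affects the cost of Algorithm 1 but not its guarantee of discovery.

**Lemma 2.** For every ω ∈ [0,H] and every x ∈ D ∩ B, Algorithm 1 saves x with probability at least 3/4.

*Proof.* For the analysis, replace h_j by max{h_j, s_j(x)}. This changes nothing until a reply contains x, so it does not change the probability that x is saved. Equations (3) and (4) remain valid, and now s_j(x) ≤ h_j always. The proof has three steps.

*(1) Paths that lead to x.* Write b_j = g_j − t_j x. Let G be the set of paths (g₀,…,g_T) such that

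- (a) |⟨b_j, x⟩| ≤ Lτ_j for all j;
- (b) ⟨b_j, y−x⟩ ≤ Hτ_j|y−x| for all j and all y ∈ D;
- (c) ⟨b_{j+1}−b_j, x−y_j⟩ ≤ H√η τ_j|x−y_j| for all j < T.

Under ν_x, the increment in (c) is independent of y_j. The Gaussian tail bound and (2) give

$$\nu_x(G)\ge1-2(T+1)e^{-L^2/2}-(N+1)(T+1)e^{-H^2/2}\ge\tfrac12.$$

Substitute ξ_j = τ_j x + b_j/τ_j into the inequality s_j(y_j) ≥ s_j(x). On G this gives

$$\tfrac12u_j|y_j-x|^2\le\langle b_j/\tau_j,\,y_j-x\rangle-\omega\langle x,\,y_j-x\rangle\le2H|y_j-x|.$$

Hence

$$|y_j-x|\le4H/\tau_j. \tag{5}$$

At level T the right side is less than δ. Thus y_T = x on G.

*(2) The weights dominate the likelihood ratio.* Let $R_j=F_je^{\ell_j}$, which is dν_x/dπ up to level j. We show that R_j ≤ W_j on G.

Put ζ = ⟨b_j,x⟩/τ_j, so that |ζ| ≤ L. Direct substitution gives

$$\ell_j=\tfrac12t_j|x|^2+\tau_j\zeta,\qquad \ell_j-s_j(x)=\tfrac12\omega^2|x|^2-\omega\zeta.$$

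Since |x| ≤ 1 and s_j(x) ≤ h_j, we obtain $e^{\ell_j}\le\Lambda_j$. Hence R_j ≤ F_jΛ_j.

Next, (c) and (5) give

$$\ln\frac{R_{j+1}}{R_j}=\langle b_{j+1}-b_j,\,x-y_j\rangle+\tfrac12\eta t_j|x-y_j|^2\le4H^2\sqrt\eta+8H^2\eta\le\ln2.$$

Also $R_0\le e^{1/2+L}\le2e^L$. By induction, R_j is at most each of the two terms in line 8, so R_j ≤ W_j.

*(3) Some path in G survives.* Let

$$\psi_j=\mathbb E_\pi[R_T1_G\mid g_0,\dots,g_j].$$

Then ψ_j ≤ R_j. By step (2), ψ_j vanishes almost surely where R_j > W_j. Therefore ψ_j ≤ W_j almost surely. Define

$$X_j=\frac1M\sum_{\text{kept probes of level }j}\frac{\psi_j}{W_j}.$$

The sum of a function f over a Poisson process of intensity μ has mean ∫f dμ and variance ∫f² dμ. Applied to the children of each level, the first formula shows that (X_j) is a martingale with mean ν_x(G). By the second formula and (4), the variance contributed by level j is

$$\frac1M\mathbb E_\pi\!\left[\frac{\psi_j^2}{W_j}\right]\le\frac1M\mathbb E_\pi\psi_j=\frac{\nu_x(G)}M.$$

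Chebyshev's inequality now gives

$$\Pr[X_T=0]\le\frac{T+1}{M\nu_x(G)}\le\frac14.$$

If X_T > 0, some probe of level T has its path in G. By step (1), its reply contains x. ∎

### 2.3 The Number of Probes

We charge the surviving population to the records. A record in the region is charged at most one unit. With a suitable ω, a record outside it with the i-th smallest norm is charged at most k/i units.

**Lemma 3.** Suppose D obeys n, and let ω = ⌈q′+L⌉. Then ω ≤ H, and Algorithm 1 makes at most 2M(T+1)Z queries in expectation, where

$$Z=(2+\ln N)\exp\big((q+2L+1)^2/2\big).$$

*Proof.* Lemma 1 gives $q'\le q\le\sqrt{2\ln N}\le H/2$, so ω ≤ H by (2).

By (4), the expected number of queries is

$$2Me^L+2M\sum_{j<T}\mathbb E_\pi W_j.$$

Line 8 and (3) give $\mathbb E_\pi W_j\le\mathbb E_{\nu_0}\Lambda_j$. Since e^L ≤ Z, it suffices to prove $\mathbb E_{\nu_0}\Lambda_j\le Z$. Fix j, drop it from the notation, and take all expectations under ν₀.

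If τ ≤ q+L+1, then Λ ≤ exp((τ+L)²/2) ≤ Z. Assume therefore that τ > q+L+1, which implies τ ≥ ω. Put

$$A=\tfrac12(\tau^2-\omega^2)+L(\tau-\omega),\qquad\text{so that}\qquad 0\le A\le u\big(\tfrac12(\tau-\omega)+L\big).$$

At least m records satisfy s(y) ≥ h. Hence

$$\Lambda=e^{\omega^2/2+L\omega}\min\{e^h,e^A\}\le\frac{e^{\omega^2/2+L\omega}}m\sum_{y\in D}\min\{e^{s(y)},e^A\}. \tag{6}$$

The variable s(y) is Gaussian with mean −σ²/2 and variance σ², where σ = u|y|. Thus $\mathbb Ee^{s(y)}=1$, and the records in B contribute at most k to the expected sum.

Now let |y| = c > 1. By the bound on A and Lemma 1(i),

$$\frac\sigma2-\frac A\sigma\ \ge\ c_-\tau+c_+\omega-\frac Lc\ \ge\ c_-q+c_+q'\ \ge\ \beta_c.$$

Consequently p = 1/2 − A/σ² lies in [0,1/2], and pσ ≥ β_c. It follows that

$$\mathbb E\min\{e^{s(y)},e^A\}\le\mathbb Ee^{(1-p)s(y)+pA}=e^{pA-p(1-p)\sigma^2/2}=e^{-p^2\sigma^2/2}\le\frac k{n(c)}.$$

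If y is the i-th record in order of norm, then n(c) ≥ i. The records outside B therefore contribute at most k(1+ln N).

Substituting in (6), and using $k/m=e^{\gamma^2/2}$, gives

$$\mathbb E\Lambda\le(2+\ln N)\exp\Big(\tfrac12\gamma^2+\tfrac12(q'+2L+1)^2\Big)\le Z.$$

The last step uses γ² + q′² = q² and q′ ≤ q. ∎

### 2.4 Extension to Unknown Profiles and to the Score Model

The client cannot compute the value of ω in Lemma 3. Because Lemma 2 holds for every ω, it can try all integer values together and accept the first to finish.

**Algorithm 2.** Algorithm to discover D ∩ B

```
1: J = ⌈log₄(N²(H+1))⌉
2: for each integer ω in [0,H], start a thread consisting of
       J independent runs of Algorithm 1 with parameter ω
3: let the threads take turns, one query at a time
4: when any thread finishes, stop and output all saved records
```

**Theorem 1.** Consider the Reply Model in any dimension, and let D be a δ-separated database obeying a profile n. With probability at least 19/20, Algorithm 2 outputs exactly D ∩ B after at most

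$$\exp\Big(\big(\sqrt{\ln Q}+C\sqrt{\ln\ln(N/\delta)}\big)^2\Big) \tag{7}$$

queries. For every ε ∈ (0,1), this is at most Q^{1+ε} ln^{O(1/ε)}(N/δ).

*Proof.* Imagine that every thread runs to completion. By Lemma 2, the probability that some thread misses some record of D ∩ B is at most (H+1)N4^{−J} ≤ 1/N. Outside this event, the output is correct whichever thread finishes first.

One thread uses the parameter of Lemma 3. The expected total number of queries is therefore at most

$$(H+1)\big(1+2JM(T+1)Z\big)=H^{O(1)}\exp\big((q+2L+1)^2/2\big).$$

By Markov's inequality, fifty times this bound is exceeded with probability at most 1/50. Both ln H and L² are O(ln ln(N/δ)), which gives (7). The last statement follows from (x+y)² ≤ (1+ε)x² + (1+1/ε)y². ∎

Algorithm 1 spends O(md) arithmetic operations and random draws per query.

For the Score Model we use the coordinate differencing method of [3, 15]. It requires d+1 probes that share a nearest record, and the randomness of our probes provides this.

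**Theorem 2.** Under the hypotheses of Theorem 1 with m = 1, the set D ∩ B can be discovered in the Score Model, with probability at least 9/10, using at most d+1 times the number of queries in (7).

*Proof.* Given everything that precedes it, the i-th query z of Algorithm 2 is Gaussian with a known covariance σ_i²I. Put ε_i = σ_i/(N³i²). Request the scores at z and at z + ε_i e_l for l = 1,…,d.

Suppose z is farther than ε_i from the bisector of every pair of records. Then all these probes have the same nearest record y, and

$$\operatorname{dist}(z+\varepsilon_ie_l,D)^2-\operatorname{dist}(z,D)^2=2\varepsilon_i\langle z-y,e_l\rangle+\varepsilon_i^2.$$

These equations determine y.

The probability that z lies within ε_i of a given hyperplane is at most ε_i/σ_i. Summing over all pairs and all i, the simulation ever departs from Algorithm 2 with probability at most 1/N. ∎

### 2.5 A Matching Lower Bound

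We hide one record between two spherical layers of known records. The inner layer answers the probes close to the center, and the outer layer answers the distant ones.

**Theorem 3.** Let n be a profile with k > m, let d ≥ 4 ln²N, and let δ ≤ 1/(3 ln N). Suppose that a randomized adaptive algorithm, on every δ-separated database obeying n, outputs D ∩ B within S queries with probability at least 1/2. Then

$$S\ge\tfrac14\exp\Big(\big(\sqrt{\ln Q}-C\sqrt{\ln\ln N}\big)_+^2\Big),$$

where (x)₊ = max{x,0}. For every ε ∈ (0,1), this is at least Q^{1−ε}/ln^{O(1/ε)}N. The bound holds in the Reply Model and, with m = 1, in the Score Model, even if the algorithm knows n.

A score can be computed from a reply, so it is enough to treat the Reply Model. We may also take d = ⌈4 ln²N⌉. Indeed, if records are padded with zeros, the extra coordinates of a query add the same amount to every squared distance.

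Call a set of unit vectors *λ-blocking* if, for every unit vector v, at least m of its members y satisfy ⟨v,y⟩ ≥ λ/√d. Put

$$\Delta=1+\sqrt{2\ln(64d^3)}.$$

Then Δ ≥ 4 and $\Delta=O(\sqrt{\ln\ln N})$.

**Lemma 4.** If λ ≥ Δ and $\frac m2e^{\lambda^2/2}\le K\le N$, then K independent uniform unit vectors are (λ−Δ)-blocking with probability at least 3/4.

*Proof.* Put t = λ−Δ+1. Since λ² ≥ t² + (Δ−1)², we have $K\ge32md^3e^{t^2/2}$. In particular t² ≤ 2 ln N, so t⁴ ≤ d and t²/d ≤ 1/2.

The cap ⟨v,y⟩ ≥ t/√d projects onto a (d−1)-dimensional ball of radius $\sqrt{1-t^2/d}$. The area of the whole sphere is at most 2d times the volume of the unit (d−1)-ball. The cap therefore has probability at least

$$\frac1{2d}\Big(1-\frac{t^2}d\Big)^{d/2}\ge\frac1{2d}e^{-t^2/2-t^4/(2d)}\ge\frac1{4d}e^{-t^2/2}.$$

It receives at least 8md² vectors in expectation. By the Chernoff bound, it receives fewer than m with probability at most $e^{-d^2}$.

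Take a union bound over a (1/√d)-net of the sphere of size at most (3√d)^d. With probability at least 3/4, the cap of every net point receives at least m vectors. Passing from a net point to an arbitrary v lowers inner products by at most 1/√d. The set is thus (t−1)-blocking. ∎

*Proof of Theorem 3.* At least one query is needed, so we may assume q ≥ 3Δ. We prove

$$S\ge\tfrac14e^{(q-3\Delta)^2/2}.$$

Choose c with q_c ≥ q−1. Then α_c ≥ q_c ≥ Δ.

*(1) The layers.* Let U consist of k−1 ≥ max{m, k/2} random unit vectors. If q_c ≤ γ+2, let V be empty. Otherwise let V consist of n(c)−k random unit vectors. In that case α_c > γ+2, so n(c) ≥ e²k and |V| ≥ n(c)/2.

Two random unit vectors have inner product above 1/2 with probability at most $e^{-d/8}$, and $N^2e^{-d/8}\le1/4$. By Lemma 4 we can therefore fix U and V so that:

- distinct vectors of U ∪ V have inner product at most 1/2;
- U is (γ−Δ)-blocking if γ ≥ Δ;
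- V is λ_V-blocking if it is nonempty, where λ_V = α_c−Δ.

The known records are Y = aU ∪ cV. We choose the radius a ∈ [1/√d, 1), a level λ_U at which U is blocking, and a threshold r, in three cases.

*Case 1: q_c ≤ γ+2.* Here γ ≥ q−3 ≥ Δ. Take a = 1−1/d, λ_U = γ−Δ and r = aλ_U. Then r ≥ q−Δ−4.

In the other two cases q_c > γ+2, so Lemma 1(ii) applies. Call its radius a₀. For the radius a chosen below, let θ = (c²−1)/(c²−a²) and

$$r=\theta a\lambda_U+(1-\theta)c\lambda_V.$$

*Case 2: γ ≥ Δ and a₀ ≥ 1/√d.* Take a = a₀ and λ_U = γ−Δ. By (1), r ≥ q_c−Δ.

*Case 3: otherwise.* Since γ ≤ √d, we have a₀γ ≤ Δ. Every radius a ∈ [0,1) satisfies

$$\frac{1-a^2}c\le(1-\theta)c\le\frac1c.$$

Lemma 1(ii) thus gives q_c ≤ Δ + α_c/c. Take a = 1/√d and λ_U = −√d, which is valid because |U| ≥ m. Then

$$r\ge-1+\Big(1-\frac1d\Big)\frac{\alpha_c-\Delta}c\ge\frac{\alpha_c}c-\Delta-2\ge q_c-2\Delta-2.$$

In all three cases r ≥ q−3Δ ≥ 0.

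*(2) The hidden record.* Let x be uniform in {±1/√d}^d, and put D_x = Y ∪ {x}. This database obeys n. For every unit vector v and every t ≥ 0, Hoeffding's inequality gives

$$\Pr\big[\langle v,x\rangle\ge t/\sqrt d\big]\le e^{-t^2/2}. \tag{8}$$

Except with probability $Ne^{-d/8}$, the vector x has inner product at most 1/2 with every member of U ∪ V. In that event, two records of aU are at distance at least a, and every other pair is at distance at least √3/2. Since 1/√d ≥ 1/(3 ln N), the database D_x is then δ-separated.

*(3) One query.* Write the query as z = Rv, with |v| = 1 and R ≥ 0. Nearer records have larger values of φ(y) = ⟨z,y⟩ − |y|²/2. We claim that if ⟨v,x⟩ < r/√d, then at least m records of Y are strictly nearer to z than x is.

This is clear for R = 0, because a < 1. For R > 0 we have

$$\varphi(x)<\frac{Rr}{\sqrt d}-\frac12.$$

In Case 1, at least m inner records have φ ≥ Rr/√d − a²/2, which is larger. In Cases 2 and 3, identity (1) gives

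$$\frac{Rr}{\sqrt d}-\frac12=\theta\Big(\frac{Ra\lambda_U}{\sqrt d}-\frac{a^2}2\Big)+(1-\theta)\Big(\frac{Rc\lambda_V}{\sqrt d}-\frac{c^2}2\Big).$$

So φ(x) is below one of the two bracketed values. By the blocking property, at least m records of the corresponding layer reach that value. This proves the claim.

By (8), a fixed query receives different replies from Y and D_x with probability at most $e^{-r^2/2}$.

*(4) Adaptive queries.* Fix the coins of the algorithm and run it on Y for at most S queries. These queries do not depend on x. Except with probability $Se^{-r^2/2}$, the run on D_x is identical. Its output is then correct for at most one x with D_x separated as in step (2). Averaging over the coins gives

$$\tfrac12\le Se^{-r^2/2}+2^{-d}+Ne^{-d/8}.$$

The last two terms sum to at most 1/4, so $S\ge\frac14e^{r^2/2}$.

The form with ε follows from (x−y)₊² ≥ (1−ε)x² − y²/ε. ∎

## 3 Results

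We now evaluate the bounds for m = 1 on three kinds of profile.

**Two scales.** Suppose that all we know is the number of records in one enlargement of the region.

**Corollary 1.** Fix c > 1 and κ ∈ [0,1]. Let d ≥ 4 ln²N and N^{−O(1)} ≤ δ ≤ 1/(3 ln N). Consider δ-separated databases of at most N records, of which at most K have norm less than c, where 2 ≤ K ≤ N and K = N^{κ+o(1)}. The worst-case number of replies needed to discover B with probability 9/10 is N^{ρ+o(1)}, where

$$\rho=\begin{cases}\big(c_+-c_-\sqrt{1-\kappa}\,\big)^2&\text{if }\kappa<1/c_+^2,\\ \kappa&\text{otherwise.}\end{cases}$$

The same holds in the Score Model if also d = N^{o(1)}.

*Proof.* The profile equals K below c and N from c onward. For fixed α and β, the derivative of c₊α − c₋β with respect to ln c is c₋α − c₊β. This is negative while α > c₊γ, and the expression equals γ when α = c₊γ. The supremum in Definition 1 is therefore attained at c. Apply Theorems 1–3. ∎

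**Table 1.** The optimal exponent ρ, rounded to three decimals.

| | κ = 0 | κ = 0.25 | κ = 0.5 | κ = 0.75 | ρ = κ from |
|---|---|---|---|---|---|
| c = √2 | 0.500 | 0.569 | 0.657 | 0.781 | κ = 8/9 |
| c = 2 | 0.250 | 0.361 | 0.518 | 0.750 | κ = 16/25 |
| c = 3 | 0.111 | 0.262 | 0.500 | 0.750 | κ = 9/25 |

At κ = 0 the exponent is 1/c², and it is below 1 for every κ < 1. For κ ≤ 1/c₊² it satisfies

$$(c^2+1)\sqrt\rho+(c^2-1)\sqrt{\rho-\kappa}=2c.$$

This is the filtering curve of [4, 9], with ρ−κ in place of the update exponent.

**Regions that cost their own size.** By Definition 1 and the proof of Lemma 1, Q = k exactly when

$$n(c)\le k^{(c+1/c)^2/4}\qquad\text{for all }c\ge1.$$

Under this condition, the size of the whole database enters Theorem 1 only through logarithms. The condition allows rapid growth. The ball of twice the radius may hold k^{25/16} records, and the ball of ten times the radius may hold more than k^{25}.

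**The whole database.** If D ⊂ B, the constant profile gives Q = N, so N^{1+ε} ln^{O(1/ε)}(N/δ) replies suffice in every dimension. If the records are unit vectors, normalizing a query does not change its reply. The bound then also holds for δ-separated sets in the spherical model of [7, 14].

## 4 Discussion

For balls in high-dimensional Euclidean space, the worst-case cost of discovery is determined by the growth of the database around the region. Records outside the region do interfere, but the client need not learn most of them. A single algorithm attains the optimal exponent for every profile covered by Theorem 3.

Altiparmak et al. [3] describe the region by a bounding rectangle. Theorems 1 and 2 apply to a rectangle through its circumscribed ball. The hidden record in Theorem 3 is a vertex of the cube inscribed in B. For d = ⌈4 ln²N⌉, the same lower bound therefore holds for discovering that cube.

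An owner can compute Q for a sensitive ball from the distances of the records to its center. Any query allowance above (7) exposes every record of the ball in the Reply Model, even when the allowance is far below N. Our probes leave the region, and by [7] this cannot be avoided. Restricting where a client may probe is therefore a different kind of protection from restricting how often.

The results have several limits. Optimality is over the databases obeying a profile, and an individual database may be easier. The lower-order factors are large, and we make no claim about practical performance. We have not shown that the factor d+1 in the Score Model is necessary. The optimal exponents for other ℓ_p norms, for dimensions of order ln N, and for inexact answers are not determined here.

## References

1. Ahle, T.D., Aumüller, M., Pagh, R.: Parameter-free locality sensitive hashing for spherical range reporting. In: SODA (2017)
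2. Aldous, D., Vazirani, U.: "Go with the winners" algorithms. In: FOCS (1994)
3. Altiparmak, F., Tosun, A.S., Ferhatosmanoglu, H., Sacan, A.: Automated data discovery in similarity score queries. In: SSDBM (2008)
4. Andoni, A., Laarhoven, T., Razenshteyn, I., Waingarten, E.: Optimal hashing-based time-space trade-offs for approximate near neighbors. In: SODA (2017)
5. Bae, W.D., Alkobaisi, S., Kim, S.H., Narayanappa, S., Shahabi, C.: Web data retrieval: solving spatial range queries using k-nearest neighbor searches. GeoInformatica 13(4), 483–514 (2009)
6. Black, H., Roy, S., Soriano, D.: Quasipolynomial set reconstruction from nearest-neighbor queries. arXiv:2612.13902 (2026)
7. Black, H., So, G.: Learning nearest-neighbor maps from adaptive queries. arXiv:2608.07352 (2026)
8. Charikar, M., Kapralov, M., Nouri, N., Siminelakis, P.: Kernel density estimation through density constrained near neighbor search. In: FOCS (2020)
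9. Christiani, T.: A framework for similarity search with space-time tradeoffs using locality-sensitive filtering. In: SODA (2017)
10. El Alaoui, A., Montanari, A.: An information-theoretic view of stochastic localization. IEEE Trans. Inf. Theory 68 (2022)
11. Eldan, R.: Thin shell implies spectral gap up to polylog via a stochastic localization scheme. Geom. Funct. Anal. 23 (2013)
12. Ge, R., Lee, H., Risteski, A.: Beyond log-concavity: provable guarantees for sampling multi-modal distributions using simulated tempering Langevin Monte Carlo. In: NeurIPS (2018)
13. Har-Peled, S., Kumar, N., Mount, D.M., Raichel, B.: Space exploration via proximity search. Discrete Comput. Geom. 56, 357–376 (2016)
14. Prabhu, M., Woodruff, D.: Learning multiple secrets in Mastermind. In: ICML (2024)
15. Tosun, A.S., Ferhatosmanoglu, H.: Vulnerabilities in similarity search based systems. In: CIKM (2002)
16. Yan, H., Gong, Z., Zhang, N., Huang, T., Zhong, H., Wei, J.: Crawling hidden objects with kNN queries. IEEE Trans. Knowl. Data Eng. 28 (2016)
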